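\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\title[A Universal Strategy in the Presence of Price Impact]{A Universal Long-Run Optimal Strategy for Exponential Utility in Regular Markets with Convex Temporary Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\Ent}{\mathcal E}

\begin{document}

\begin{abstract}
We study exponential utility maximization over a long horizon, with a convex temporary price impact and continuous prices with stationary increments. We construct a single strategy that depends only on the cost function. For every risk aversion and in every regular market, it attains the optimal growth rate of the certainty equivalent of round trips with bounded trading rates. Here regular means an exponential moment bound together with an entropy form of the Donsker--Varadhan upper bound. The rate is given by a variational formula, which balances specific relative entropy against the size of the martingale--coboundary decomposition of the price. The result covers hypercontractive Markov factor models under a moment condition, and fractional Brownian motion with $H<1/2$. For superlinear power costs the strategy is also long-run optimal when $H>1/2$.
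\end{abstract}

\keywords{Exponential Utility Maximization, Price Impact, Universal Strategies, Relative Entropy, Fractional Brownian Motion.}

\maketitle

\section{Introduction and the Main Results}\label{sec:1}

We consider $d$ risky assets and a savings account which pays no interest. The investor observes a continuous $\RR^m$-valued process $X$. Its first $d$ coordinates form the price $S$, and the remaining ones are signals. Only increments will matter, so we let $X$ be the coordinate process on
$$\Omega:=\{\omega\in C(\RR;\RR^m):\ \omega_0=0\},$$
with the topology of locally uniform convergence. For $t\in\RR$ and an interval $I$ put
$$(\theta_t\omega)_s:=\omega_{t+s}-\omega_t,\qquad \FF_I:=\sigma(X_u-X_s:\ s,u\in I),$$
$$O_t:=1+\max_{s,u\in[t,t+1]}|S_u-S_s|.$$
A \emph{market} is a probability measure $\PP$ on $\Omega$ which is invariant under all $\theta_t$ and satisfies $\EE_\PP[O_0]<\infty$. The set of markets is denoted by $\mathcal M$. A stationary signal enters this setup through its time integral.

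Our starting point is the paper of Dolinsky \cite{D}, who solved the exponential utility problem for an Ornstein--Uhlenbeck price under linear price impact with market depth $\delta$. He found that the certainty equivalent grows linearly in the horizon $T$, with rate $(\sqrt{1+\delta}-1)/2$, whereas without friction it is of order $T^2$ \cite{GNR}. Far from maturity his optimal feedback is close to $\delta(\mu-S_t)$, where $\mu$ is the long-term mean. This expression contains neither the risk aversion nor the speed of mean reversion. Two questions follow. What is the growth rate for a general price process? Can it be earned without knowing the model, the horizon or the risk aversion?

Trading at rate $x\in\RR^d$ costs $G(x)$ per unit of time, where $G:\RR^d\to[0,\infty)$ is convex and $G(0)=0$. The linear impact of \cite{AC,D} is the case $G(x)=x^2/(2\delta)$. Power-law impact, cross impact and bid--ask spreads are also allowed. A \emph{strategy} is an $(\FF_{[0,t]})$-progressive $\RR^d$-valued process $\phi$ which is bounded on $[0,T]\times\Omega$ for every $T$. The position is $\Phi_t:=\int_0^t\phi_s\,ds$, and the profit, marked to market, is
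$$V^\phi_T:=\int_0^T\phi_t\cdot(S_T-S_t)\,dt-\int_0^TG(\phi_t)\,dt.$$
Let $\mathcal A_T$ be the set of \emph{round trips}, namely strategies with $\Phi_T=0$ almost surely. For a risk aversion $\alpha>0$ define
$$C_\alpha(V):=-\frac1\alpha\log\EE_\PP\left[e^{-\alpha V}\right],\qquad
c_\alpha(T):=\sup_{\phi\in\mathcal A_T}C_\alpha(V^\phi_T).$$
Thus $c_\alpha(T)$ is the optimal certainty equivalent of an investor who knows $\PP$, $\alpha$ and $T$.

The growth rate will be expressed through two functionals of a market $\QQ$. Write $\Ent(\QQ|\PP)$ for the relative entropy, $\Ent_I(\QQ|\PP)$ for the relative entropy on $\FF_I$, and $\Ent_T:=\Ent_{[0,T]}$. The first functional is
$$h(\QQ|\PP):=\limsup_{T\to\infty}\frac1T\Ent_T(\QQ|\PP).$$
Next, let $\Xi(\QQ)$ be the set of $\FF_{(-\infty,0]}$-measurable $\xi\in L^1(\QQ;\RR^d)$ for which
\begin{equation}\label{gordin}
M_t:=S_t+\xi\circ\theta_t\quad\text{is an $(\FF_{(-\infty,t]})$-martingale under $\QQ$.}
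\end{equation}
This is the martingale--coboundary decomposition of Gordin \cite{G}. One may read $M$ as a fair value and $\xi\circ\theta_t$ as a stationary mispricing. With $G^*(y):=\sup_x(x\cdot y-G(x))\ge0$ and $\inf\emptyset=\infty$, the second functional is
$$\Gamma(\QQ):=\inf_{\xi\in\Xi(\QQ)}\EE_\QQ[G^*(\xi)].$$
Given probability measures $\QQ_n$ on $\Omega$ and horizons $T_n$, we always write
$\bar\QQ_n:=\frac1{T_n}\int_0^{T_n}\QQ_n\circ\theta_t^{-1}\,dt$.

\begin{defn}\label{def}
A market $\PP$ is \emph{regular} if the following two conditions hold.
\begin{enumerate}[label=(\Alph*)]
\item For some $p\in(1,2]$ and $c>0$, $\ \log\EE_\PP\big[\exp\big(c\sum_{j=0}^{n-1}O_j^p\big)\big]=O(n)$.
\item If $T_n\to\infty$ and $\Ent(\QQ_n|\PP)/T_n\to r<\infty$, then $(\bar\QQ_n)$ has a weak limit point $\QQ$ with $h(\QQ|\PP)\le r$.
\end{enumerate}
\end{defn}

Condition (B) is an entropy form of the large deviation upper bound of Donsker and Varadhan \cite{DV} for the empirical process. Our main result answers both questions for regular markets.

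\begin{thm}\label{main}
For every cost function $G$ there is a strategy $\hat\phi$, given by \eqref{weights}--\eqref{strategy}, such that for every regular market $\PP$ and every $\alpha>0$,
\begin{equation}\label{value}
\lim_{T\to\infty}\frac{C_\alpha(V^{\hat\phi}_T)}T=\lim_{T\to\infty}\frac{c_\alpha(T)}T
=\min_{\QQ\in\mathcal M}\left\{\frac1\alpha h(\QQ|\PP)+\Gamma(\QQ)\right\}\in[0,\infty].
\end{equation}
The position of $\hat\phi$ is zero at the times $t_k:=\sum_{l=1}^k\lceil\log(l+1)\rceil$. The first limit is unchanged if trading stops at the last $t_k\le T$, which turns $\hat\phi$ into an element of $\mathcal A_T$.
\end{thm}

The functional $\Gamma$ has a meaning of its own, for which regularity is not needed.

\begin{thm}\label{capacity}
Let $\PP$ be any market.
\begin{enumerate}[label=(\roman*)]
\item $\lim_{T\to\infty}\frac1T\sup_{\phi\in\mathcal A_T}\EE_\PP[V^\phi_T]=\Gamma(\PP)$.
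\item If $\PP$ is ergodic and $\EE_\PP[O_0^p]<\infty$ for some $p>1$, then
$$\liminf_{T\to\infty}V^{\hat\phi}_T/T\ge\Gamma(\PP)\quad\text{almost surely.}$$
\end{enumerate}
\end{thm}

We turn to concrete models. We say that $X$ is \emph{driven} by a stationary Markov process $Z$ if, given $Z$ and the increments of $X$ up to time $t$, the law of $(Z_{t+s},X_{t+s}-X_t)_{s\ge0}$ is a function of $Z_t$ which does not depend on $t$. The factor $Z$ need not be observed. It is \emph{hypercontractive} if for all $1<a<b<\infty$ its semigroup $P_t$ is a contraction from $L^a$ to $L^b$ of the invariant law for all large $t$.

\begin{thm}\label{models}
\begin{enumerate}[label=(\roman*)]
\item If $X$ is driven by a hypercontractive Markov process and $\EE_\PP[\exp(cO_0^p)]<\infty$ for some $c>0$ and $p>1$, then the market is regular.
\item Fractional Brownian motion $(m=d=1)$ with Hurst index $H<1/2$ is regular.
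\item For fractional Brownian motion with $H>1/2$ and $G(x)=|x|^\beta/(\beta\delta)$, where $\beta>1$ and $\delta>0$, the two limits in \eqref{value} exist and are equal for every $\alpha>0$.
\end{enumerate}
\end{thm}

Part (i) applies, with $p=2$, to the stationary version of
$$dZ_t=-\nabla U(Z_t)\,dt+dB_t,\qquad dX_t=A\,dZ_t+b(Z_t)\,dt+\sigma(Z_t)\,dB'_t.$$
Here $U\in C^2$ is a bounded perturbation of a uniformly convex function, $A$ is a matrix, $b$ has linear growth, $\sigma$ is bounded, and the Brownian motions $B,B'$ may be correlated. Indeed, $Z$ is hypercontractive and its invariant law has Gaussian tails \cite[Chapter 5]{BGL}. By reversibility each increment of $Z$ is half the difference of a forward and a backward Brownian increment, so $O_0$ has Gaussian tails too. This class contains nonlinear mean reversion, cointegrated assets and hidden stochastic drifts. For the model of \cite{D}, which starts from a fixed price, we obtain the following.

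\begin{cor}\label{ou}
Let $G(x)=x^2/(2\delta)$ and $dS_t=(\mu-S_t)\,dt+dB_t$, with any constant initial price. For all $\mu\in\RR$ and $\alpha>0$,
$$\lim_{T\to\infty}\frac{C_\alpha(V^{\hat\phi}_T)}T=\frac{\sqrt{1+\alpha\delta}-1}{2\alpha}.$$
This is the optimal rate found in \cite{D}, where neither liquidation nor boundedness is required.
\end{cor}

Let us interpret these results. By Theorem \ref{capacity}, the maximal expected profit grows at most linearly in $T$ exactly when the price is a martingale up to a stationary mispricing with $\EE[G^*(\xi)]<\infty$. By \eqref{value}, a risk-averse investor evaluates this profit rate in the least favorable stationary market $\QQ$, with a penalty for the entropy of $\QQ$. Long-run exponential utility is decided by the exponentially rare paths which look like $\QQ$. The strategy $\hat\phi$ learns from the realized path, and so on those paths it earns $\Gamma(\QQ)$. This is why it needs neither $\PP$ nor $\alpha$.

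We now compare with earlier work. The long-horizon results under price impact in \cite{GNiR,NR} concern expected wealth in Gaussian models. Exponential utility in frictionless mean-reverting and fractional models is treated in \cite{GNR,HR,D2}. The paper \cite{R} studies the expected regret caused by an unknown parameter under transaction costs. Universal portfolios go back to Cover \cite{C}; see \cite{A} for stationary ergodic markets and \cite{BK} for proportional costs. They concern the pathwise or typical growth of wealth, which does not by itself control exponential moments.

The idea that one rule can optimize all exponential moments by adapting to the empirical distribution comes from information theory. The closest formulation that we know is due to Merhav \cite[Section 4]{M}, for memoryless sources on a finite alphabet. The use of a martingale as a dual variable for convex trading costs is from \cite{GR,BDR}. To our knowledge, the formula \eqref{value} and the existence of a universal strategy for this problem are new.

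\begin{remark}
On the frictionless scale $T^2$ there is no universal strategy. Take $G=0$ and $\alpha=1$. Let $\PP_j$, $j=1,2$, be the law on $[0,T]$ of $dS_t=-jS_t\,dt+dB_t$, $S_0=0$, and let $\mathbb W$ be Wiener measure. The frictionless optimal certainty equivalent is $v_j=\Ent_T(\mathbb W|\PP_j)=j^2T^2/4$. Under $\mathbb W$,
$$\ell_j:=v_j+\log\frac{d\PP_j}{d\mathbb W}=\frac{j^2T^2}2\Lambda+\frac j2(T-S_T^2),\qquad \Lambda:=\frac12-\frac1{T^2}\int_0^TS_t^2\,dt,$$
and $\Lambda$ is centered, with a law which does not depend on $T$. Every strategy has $\EE_{\mathbb W}[V_T^\phi]=0$. Hence Jensen's inequality gives
$$\log\sum_{j=1}^2e^{v_j}\EE_{\PP_j}\big[e^{-V^\phi_T}\big]\ge\EE_{\mathbb W}[\max(\ell_1,\ell_2)]=\tfrac32\EE_{\mathbb W}[\Lambda^+]T^2+O(T).$$
So every strategy loses a fixed fraction of the optimal value in one of the two models.
\end{remark}

\begin{remark}
We obtain no rate of convergence in \eqref{value}, and $\hat\phi$ is not proposed as a practical algorithm. In Theorem \ref{models}(iii) we prove the optimality of $\hat\phi$, but not the variational formula. That market is not regular, because a trend costs only $o(T)$ in entropy. The proof shows that $\hat\phi$ makes up for this by following trends.
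\end{remark}

\section{Proof of Theorems \ref{main} and \ref{capacity}}\label{sec:2}

We begin with the construction of $\hat\phi$. Let $\kappa(x):=\min(1,x^+)$. An \emph{indicator} is a function
$$\omega\mapsto\kappa\Big(\lambda_0+\sum_{l=1}^n\lambda_l\cdot\omega_{-s_l}\Big)e,$$
where $e$ is a coordinate vector of $\RR^d$, the lags $s_l>0$ are rational, and $\lambda_0\in\RR$ and $\lambda_l\in\RR^m$ have rational entries. A \emph{rule} is a family $\rho=(f_u)$, indexed by rational $u>0$, in which each $f_u$ is a linear combination of indicators and only finitely many are nonzero. At time $t$ the rule buys $f_u\circ\theta_t\,dt$ shares, and it sells them at time $t+u$. Rules form a linear space. Put
$$a_\rho:=\sum_u(f_u-f_u\circ\theta_{-u}),\qquad b_\rho:=\sum_uf_u\cdot S_u,\qquad\psi_\rho:=b_\rho-G(a_\rho).$$
Enumerate the rules with rational coefficients, including the zero rule, as $\rho_1,\rho_2,\dots$, and write $\psi_i:=\psi_{\rho_i}$. Choose an integer $K_i\ge i$ which bounds the lags and holding times of $\rho_i$, the number $k_i:=\sum_u\|f_u\|_\infty$, and $\max_{|x|\le2k_i}G(x)$.

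Block $k$ is the interval $[t_{k-1},t_k)$, where $t_0=0$. Its length is $n_k:=\lceil\log(k+1)\rceil$. Rule $i$ is \emph{active} on block $k$ if $K_i<n_k$. In that case $K_i\le t_{k-1}$, so its indicators are observable, and we set
$$\phi^{k,i}_t:=\sum_u\Big(f_u\circ\theta_t\,1_{[t_{k-1},t_k-u)}(t)-f_u\circ\theta_{t-u}\,1_{[t_{k-1}+u,t_k)}(t)\Big).$$
Otherwise $\phi^{k,i}:=0$. This is a round trip inside block $k$. For an active rule its profit is
\begin{equation}\label{gain}
x_{k,i}=\sum_u\int_{t_{k-1}}^{t_k-u}(f_u\cdot S_u)\circ\theta_t\,dt-\int_{t_{k-1}}^{t_k}G(\phi^{k,i}_t)\,dt,
\end{equation}
and for an inactive rule $x_{k,i}=0$. The vector $x_k=(x_{k,i})_{i\ge1}$ is known at time $t_k$.

We combine the rules by online gradient ascent \cite{Z}, with an adaptive step size as in \cite{DHS}. Let $\Delta:=\{w\in\ell^2:\ w_i\ge0,\ \sum_iw_i\le1\}$, a closed convex set. Put $w_1:=0$ and
\begin{equation}\label{weights}
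D_k:=1+\sum_{l\le k}|x_l|^2,\qquad w_{k+1}:=\mathrm{proj}_\Delta\big(w_k+x_k/\sqrt{D_k}\big).
\end{equation}
The universal strategy is
\begin{equation}\label{strategy}
\hat\phi_t:=\sum_iw_{k,i}\phi^{k,i}_t,\qquad t\in[t_{k-1},t_k).
\end{equation}
Write $\hat V_T:=V^{\hat\phi}_T$. Let $N=N(T)$ be the largest $k$ with $t_k\le T$, and let $V^i_T:=\sum_{k\le N}x_{k,i}$ be the total profit of rule $i$.

\begin{lem}\label{regret}
There is an absolute constant $C$ such that
$$R_T:=C\log^3(T+2)\Big(\sum_{0\le j\le T}O_j^2\Big)^{1/2}$$
satisfies, for every path, every $T$ and every $i$,
$$\hat V_{t_N}\ge V^i_T-R_T,\qquad|\hat V_T-\hat V_{t_N}|\le R_T.$$
\end{lem}

\begin{proof}
Since $G$ is convex and $G(0)=0$, the profit of $\hat\phi$ on block $k$ is at least $\langle w_k,x_k\rangle$. Projection onto $\Delta$ is a contraction, so for $w\in\Delta$,
$$\langle w-w_k,x_k\rangle\le\frac{\sqrt{D_k}}2\big(|w_k-w|^2-|w_{k+1}-w|^2\big)+\frac{|x_k|^2}{2\sqrt{D_k}}.$$
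Sum over $k\le N$. The sequence $D_k$ is nondecreasing and $|w_k-w|^2\le2$, so the first terms add up to at most $\sqrt{D_N}$. So do the second terms, because $|x_k|^2=D_k-D_{k-1}$. Taking for $w$ the $i$-th unit vector gives $\hat V_{t_N}\ge V^i_T-2\sqrt{D_N}$.

At most $n_k$ rules are active on block $k$, and by \eqref{gain} each has $|x_{k,i}|\le n_k^2\sum_{t_{k-1}\le j<t_k}O_j$. Hence $|x_k|^2\le n_k^6\sum_{t_{k-1}\le j<t_k}O_j^2$. On the last, incomplete block we have $|\hat\phi|\le2n_{N+1}$ and $G(\hat\phi)\le n_{N+1}$. Therefore $|\hat V_T-\hat V_{t_N}|\le2n_{N+1}^2\sum_{t_N\le j\le T}O_j$. Both claims now follow from $n_{N+1}\le\lceil\log(T+2)\rceil$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{limit}
Suppose that $T_n\to\infty$, that $\bar\QQ_n\to\QQ$ weakly, and that $O_0$ is uniformly integrable with respect to $(\bar\QQ_n)$. Then $\QQ\in\mathcal M$, and
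$\EE_{\QQ_n}[V^i_{T_n}]/T_n\to\EE_\QQ[\psi_i]$ for every $i$.
\end{lem}

\begin{proof}
The total variation distance between $\bar\QQ_n$ and $\bar\QQ_n\circ\theta_s^{-1}$ is at most $2|s|/T_n$. Hence $\QQ$ is invariant, and $\EE_\QQ[O_0]<\infty$ by uniform integrability.

By \eqref{gain}, $V^i_{T_n}=\int_0^{T_n}y_t\,dt$, where
$$|y_t|\le K_i\sum_{0\le j<K_i}O_{t+j}1_{\{t+j\le T_n\}}.$$
Moreover $y_t=\psi_i\circ\theta_t$ if $t$ lies in a complete block on which rule $i$ is active, at distance more than $K_i$ from its endpoints. The proportion of such $t$ tends to one. Let $\tau$ be uniform on $[0,T_n]$ and independent of $X\sim\QQ_n$, so that $\theta_\tau X\sim\bar\QQ_n$. The variables $y_\tau$ are uniformly integrable. Since $\psi_i$ is continuous, their laws converge to the law of $\psi_i$ under $\QQ$. Hence their expectations converge.
\end{proof}

The next lemma says that the rules capture all the profit which a stationary market offers.

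\begin{lem}\label{duality}
For every $\QQ\in\mathcal M$ we have $\Gamma(\QQ)=\sup_i\EE_\QQ[\psi_i]$, and the infimum defining $\Gamma(\QQ)$ is attained when it is finite. Every strategy with $\Phi_T=0$ $\QQ$-almost surely satisfies $\EE_\QQ[V^\phi_T]\le T\Gamma(\QQ)$.
\end{lem}

\begin{proof}
All expectations are under $\QQ$. Let $\xi\in\Xi(\QQ)$ and $\xi_t:=\xi\circ\theta_t$. If $\Phi_T=0$, then $S_T$ may be replaced by $M_T$ in the definition of $V_T^\phi$. By \eqref{gordin},
\begin{equation}\label{weak}
\EE[V^\phi_T]=\int_0^T\EE[\phi_t\cdot\xi_t-G(\phi_t)]\,dt\le T\,\EE[G^*(\xi)].
\end{equation}
Similarly, $\EE[f_u\cdot S_u]=\EE[f_u\cdot(\xi-\xi_u)]=\EE[(f_u-f_u\circ\theta_{-u})\cdot\xi]$. So $\EE[\psi_\rho]=\EE[a_\rho\cdot\xi-G(a_\rho)]\le\EE[G^*(\xi)]$, and therefore $g:=\sup_i\EE[\psi_i]\le\Gamma(\QQ)$.

Assume that $g<\infty$. By continuity in the coefficients, $\EE[b_\rho]\le g+\EE[G(a_\rho)]$ for every rule $\rho$. If $a_\rho=0$ almost surely, scaling $\rho$ shows that $\EE[b_\rho]=0$. Thus $\ell(a_\rho):=\EE[b_\rho]$ defines a linear functional on a subspace of $L^\infty(\FF_{(-\infty,0]},\QQ;\RR^d)$. The Hahn--Banach theorem, with a convex majorant, extends it to the whole space in such a way that
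\begin{equation}\label{hb}
\ell(Y)\le g+\EE[G(Y)]\quad\text{for all }Y.
\end{equation}
In particular $\ell$ is bounded. For a coordinate vector $e$, an event $A$ and $s>0$,
$$|\ell(e1_A)|\le\frac{g+\QQ(A)\max(G(se),G(-se))}s.$$
Hence $\ell(e1_A)\to0$ as $\QQ(A)\to0$. By the Radon--Nikodym theorem, $\ell(Y)=\EE[\xi\cdot Y]$ for an integrable $\FF_{(-\infty,0]}$-measurable $\xi$. In \eqref{hb} let $Y$ maximize $\xi\cdot y-G(y)$ over the first $n$ points of a dense sequence which starts at $0$. Monotone convergence gives $\EE[G^*(\xi)]\le g$.

It remains to show that $\xi\in\Xi(\QQ)$. Fix a rational $u>0$ and put $\eta:=S_u+\xi_u-\xi$. The rule with a single indicator $f$ and holding time $u$ gives $\EE[f\cdot\eta]=0$. We continue as in \cite{Cy}. By dominated convergence this identity extends to real $\lambda_l$, and then, by scaling, to $f=1_Ae$, where $A$ is any open half-space in the variables $(X_{-s_1},\dots,X_{-s_n})$. A finite signed measure which vanishes on all half-spaces has zero Fourier transform. So $\EE[\eta\,|\,X_{-s_1},\dots,X_{-s_n}]=0$, and martingale convergence yields $\EE[\eta\,|\,\FF_{(-\infty,0]}]=0$. The map $u\mapsto S_u+\xi_u$ is continuous in $L^1$, so this holds for all $u>0$. By stationarity, \eqref{gordin} follows.
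\end{proof}

We pass to exponential utility. We use the Gibbs variational inequality
\begin{equation}\label{gibbs}
C_\alpha(V)\le\frac1\alpha\Ent(\QQ|\PP)+\EE_\QQ[V],
\end{equation}
which is an equality when $d\QQ/d\PP$ is proportional to $e^{-\alpha V}$. Equivalently, $\EE_\QQ[Y]\le\Ent(\QQ|\PP)+\log\EE_\PP[e^Y]$. Consider the condition
\begin{equation}\label{negl}
\log\EE_\PP\big[e^{bR_T}\big]=o(T)\quad\text{for every }b>0.
\end{equation}
It implies that $O_0$ has all exponential moments, and that
\begin{equation}\label{negl2}
\Ent(\QQ_n|\PP)=O(T_n)\quad\Longrightarrow\quad\EE_{\QQ_n}[R_{T_n}]=o(T_n).
\end{equation}
Put $W_T:=\hat V_{t_N}-R_T$ and
$$\underline v:=\liminf_{T\to\infty}\frac{C_\alpha(W_T)}T,\qquad
\overline v:=\limsup_{T\to\infty}\frac{\max\{c_\alpha(T),C_\alpha(\hat V_T)\}}T.$$
By Lemma \ref{regret}, $C_\alpha(W_T)\le C_\alpha(\hat V_{t_N})\le c_\alpha(T)$ and $C_\alpha(W_T)\le C_\alpha(\hat V_T)$. So the three quantities $C_\alpha(\hat V_T)/T$, $C_\alpha(\hat V_{t_N})/T$ and $c_\alpha(T)/T$ have a common limit as soon as $\overline v\le\underline v$.

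\begin{lem}\label{tilt}
Assume \eqref{negl}.
\begin{enumerate}[label=(\alph*)]
\item If $\underline v<\infty$, there are $T_n\to\infty$ and $\QQ_n$ such that $\Ent(\QQ_n|\PP)/T_n\to r<\infty$ and
$$\limsup_{n\to\infty}\frac{\EE_{\QQ_n}[V^i_{T_n}]}{T_n}\le\underline v-\frac r\alpha\quad\text{for every }i.$$
\item Let $r',g<\infty$. Suppose that there are probability measures $\QQ^T$ with $\Ent_T(\QQ^T|\PP)\le r'T+o(T)$ and $\sup_{\phi\in\mathcal A_T}\EE_{\QQ^T}[V^\phi_T]\le gT+o(T)$. Then $\overline v\le r'/\alpha+g$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $T_n$ along which $\underline v$ is attained, and let $d\QQ_n/d\PP$ be proportional to $\exp(-\alpha W_{T_n})$. This density is square integrable, so its entropy is finite. By Lemma \ref{regret} and equality in \eqref{gibbs},
\begin{equation}\label{key}
C_\alpha(W_{T_n})\ge\frac1\alpha\Ent(\QQ_n|\PP)+\EE_{\QQ_n}[V^i_{T_n}]-2\EE_{\QQ_n}[R_{T_n}].
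\end{equation}
By \eqref{negl} with $b=4\alpha$, the term $2\EE_{\QQ_n}[R_{T_n}]$ is at most $\frac1{2\alpha}\Ent(\QQ_n|\PP)+o(T_n)$. Applying \eqref{key} to the zero rule gives $\Ent(\QQ_n|\PP)=O(T_n)$. Pass to a subsequence along which $\Ent(\QQ_n|\PP)/T_n$ converges. The claim follows from \eqref{key} and \eqref{negl2}.

(b) We may assume that $d\QQ^T/d\PP$ is $\FF_{[0,T]}$-measurable. Then \eqref{gibbs} gives the bound for $c_\alpha(T)$. For $\hat V_T$, use in addition $\hat V_T\le\hat V_{t_N}+R_T$ and \eqref{negl2}.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{main}}]
Let $\PP$ be regular. Since $p\le2$, we have $(\sum O_j^2)^{1/2}\le(\sum O_j^p)^{1/p}$. For $b>0$ and $\epsilon\in(0,1)$, Young's inequality gives
$$bR_T\le\epsilon c\sum_{0\le j\le T}O_j^p+C_{b,\epsilon}\log^{3p/(p-1)}(T+2).$$
Together with (A) and Jensen's inequality, this proves \eqref{negl}.

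Let $\gamma$ be the infimum on the right-hand side of \eqref{value}. If $\QQ\in\mathcal M$ has finite $h(\QQ|\PP)$ and $\Gamma(\QQ)$, then $\QQ\ll\PP$ on every $\FF_{[0,T]}$. By Lemma \ref{duality}, Lemma \ref{tilt}(b) applies with $\QQ^T=\QQ$. Hence $\overline v\le\gamma$. If $\underline v=\infty$ we are done.

Otherwise take $T_n$, $\QQ_n$ and $r$ from Lemma \ref{tilt}(a). By (B), along a subsequence $\bar\QQ_n\to\QQ$ with $h(\QQ|\PP)\le r$. We have $O_t\le O_j+O_{j+1}$ for $t\in[j,j+1]$. So (A) and \eqref{gibbs} give $\sup_n\EE_{\bar\QQ_n}[O_0^p]<\infty$. Lemmas \ref{limit} and \ref{duality} now yield $\QQ\in\mathcal M$ and
$$\Gamma(\QQ)=\sup_i\EE_\QQ[\psi_i]\le\underline v-\frac r\alpha.$$
Therefore $\gamma\le h(\QQ|\PP)/\alpha+\Gamma(\QQ)\le\underline v\le\overline v\le\gamma$. All these quantities coincide, and $\QQ$ is a minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{capacity}}]
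The upper bound in (i) is in Lemma \ref{duality}. Each $V^i_T$ is the profit of a round trip, so the lower bound follows from Lemma \ref{limit} with $\QQ_n=\PP$ and from Lemma \ref{duality}.

For (ii) we may take $p\le2$. By the ergodic theorem, for almost every $\omega$ the measures $\frac1T\int_0^T\delta_{\theta_t\omega}\,dt$ converge weakly to $\PP$, and $\int_0^TO_t^p\,dt=O(T)$. The latter gives $\sum_{0\le j\le T}O_j^p=O(T)$, hence $R_T=o(T)$. Lemma \ref{limit} with $\QQ_n=\delta_\omega$ shows that $V^i_T/T\to\EE_\PP[\psi_i]$. We conclude by Lemmas \ref{regret} and \ref{duality}.
\end{proof}

\section{Proof of Theorem \ref{models} and Corollary \ref{ou}}\label{sec:3}

We use two standard facts: relative entropy is weakly lower semicontinuous, and a family of measures with bounded entropy relative to a fixed measure is tight. For a random path $Y$ we write $\Ent_I(Y|\PP)$ for the entropy of its law.

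\begin{proof}[\textbf{Proof of Theorem \ref{models}(i)}]
We first verify the hypermixing inequality of \cite{CK}. For every $\varrho>1$ there is an integer $\ell$ such that
\begin{equation}\label{hyper}
\EE_\PP\Big[\prod_{k=1}^nF_k\Big]\le\prod_{k=1}^n\|F_k\|_\varrho
\end{equation}
whenever $F_k\ge0$ is $\FF_{[r_k,s_k]}$-measurable and $r_{k+1}-s_k\ge\ell$. Choose $1<a<\varrho$, define $b$ by $1/a=1/\varrho+1/b$, and take $\ell$ such that $P_t:L^a\to L^b$ is a contraction for $t\ge\ell$. Let $g_k(Z_{r_k}):=\EE[F_k\cdots F_n|Z_{r_k}]$. By the Markov property,
$$g_k(Z_{r_k})=\EE\big[F_k\,(P_{r_{k+1}-s_k}g_{k+1})(Z_{s_k})\,\big|\,Z_{r_k}\big].$$
H\"older's inequality gives $\|g_k\|_a\le\|F_k\|_\varrho\|g_{k+1}\|_a$, and \eqref{hyper} follows by induction.

For (A) we may take $p\le2$. Split the indices $j$ into residue classes modulo $\ell+1$, and apply H\"older's inequality and \eqref{hyper}, with a smaller $c$.

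For (B), let $I$ be an interval of length $L$, and let $F$ be bounded and $\FF_I$-measurable with $\EE_\PP[e^F]\le1$. By \eqref{hyper} and \eqref{gibbs}, for every $s\in[0,L+\ell)$,
$$\EE_{\QQ_n}\Big[\sum_{k\ge0:\ s+k(L+\ell)\le T_n}F\circ\theta_{s+k(L+\ell)}\Big]\le\varrho\,\Ent(\QQ_n|\PP).$$
Integrating over $s$ and taking the supremum over $F$, we get
$$\Ent_I(\bar\QQ_n|\PP)\le\varrho(L+\ell)\frac{\Ent(\QQ_n|\PP)}{T_n}.$$
Hence $(\bar\QQ_n)$ is tight, and every limit point satisfies $\Ent_L(\QQ|\PP)\le\varrho(L+\ell)r$. Let $L\to\infty$ and then $\varrho\downarrow1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{models}(ii)}]
Condition (A), with $p=2$, is in Lemma \ref{moments}. Condition (B) follows from Lemma \ref{window}, in which $Y^n=X^n$ for $H<1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{models}(iii)}]
By Lemma \ref{moments}, \eqref{negl} holds. We must show that $\overline v\le\underline v$, so assume that $\underline v<\infty$. Take $T_n$, $\QQ_n$ and $r$ from Lemma \ref{tilt}(a), and then $X^n$ and $Y^n$ from Lemma \ref{window}. Put
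$$\zeta(\omega):=\omega_0-\omega_{-1},\qquad\Theta(\omega):=\max_{0\le t\le1}|\omega_t-t\zeta(\omega)|,$$
and $\zeta_t:=\zeta\circ\theta_t$, $\Theta_t:=\Theta\circ\theta_t$. Then
\begin{equation}\label{compare}
O_t\le1+|\zeta_t|+2\Theta_t,\qquad|\zeta_t|\le O_t+\Theta_t,\qquad|\zeta_{t+1}-\zeta_t|\le\Theta_t.
\end{equation}
We have $\Theta(X^n)=\Theta(Y^n)$, and $\Ent_{[-1,1]}(Y^n|\PP)$ is bounded. So Fernique's theorem and \eqref{gibbs} give $\sup_n\EE_{\bar\QQ_n}[\Theta^2]<\infty$.

\smallskip
\emph{Step 1: $O_0$ is uniformly integrable with respect to $(\bar\QQ_n)$.}
Fix positive integers $K$ and $K'\ge4G(2K)/K$. Let $\rho_i$ be the trend-following rule with the single holding time $1$ and
$$f_1=K\big(\kappa(\zeta-K')-\kappa(-\zeta-K')\big).$$
Let $J_n$ be the union of the intervals $[t_{k-1},t_k-1)$ over the blocks $k\le N(T_n)$ on which it is active. Put $\kappa_t:=\kappa(|\zeta_t|-K')$. By convexity, $G(K(x-y))\le\frac12G(2K)(|x|+|y|)$ for $|x|,|y|\le1$. So \eqref{gain} and \eqref{compare} give
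$$V^i_{T_n}\ge\int_{J_n}\kappa_t\big(K|\zeta_t|-K\Theta_t-G(2K)\big)\,dt.$$
Where $\kappa_t>0$ we have $|\zeta_t|>K'$. Hence $G(2K)\le K|\zeta_t|/4$ and $\Theta_t\le|\zeta_t|/4+\Theta_t^2/K'$, and so
$$V^i_{T_n}\ge K\int_{J_n}\Big(\frac12(|\zeta_t|-K'-1)^+-\frac{\Theta_t^2}{K'}\Big)dt.$$
Lemma \ref{tilt}(a) yields, with $C$ independent of $K$ and $K'$,
\begin{equation}\label{trend}
\limsup_{n\to\infty}\frac1{T_n}\EE_{\QQ_n}\Big[\int_{J_n}(|\zeta_t|-K'-1)^+dt\Big]\le\frac{2\underline v}K+\frac C{K'}.
\end{equation}
By \eqref{compare} and the inequality $(y-K')^+\le y^2/K'$, for $s=t$ and for $s=t-1$ we have
$$(O_t-2K'-2)^+\le(|\zeta_s|-K'-1)^++(\Theta_s+2\Theta_t)^2/K'.$$
We use the first choice for $t\in J_n$ and the second for $t\in J_n+1$. The rest of $[0,T_n]$ lies in two intervals of total length $O(\log T_n)$. The integral of $O_t$ over them is bounded by a constant times $R_{T_n+1}$, whose expectation is $o(T_n)$ by \eqref{negl2}. Thus \eqref{trend} gives
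$$\limsup_{n\to\infty}\EE_{\bar\QQ_n}\big[(O_0-2K'-2)^+\big]\le\frac{4\underline v}K+\frac{C'}{K'}.$$
Each $\EE_{\bar\QQ_n}[O_0]$ is finite and $K,K'$ can be taken arbitrarily large. This proves the claim.

\smallskip
\emph{Step 2: the limit market.}
By Lemma \ref{window}, $(Y^n)$ is tight and $X^n_t-Y^n_t=t(\zeta(X^n)-\zeta(Y^n))$. By Step 1 and \eqref{compare}, $\zeta(X^n)$ is tight. So along a subsequence $(X^n,Y^n)$ converges in law to a pair $(X,Y)$ with
$$X_t=Y_t+t\eta,\qquad\eta:=\zeta(X)-\zeta(Y),\qquad\limsup_{L\to\infty}\frac{\Ent_L(Y|\PP)}L\le r,$$
and $\zeta(Y)$ is standard normal. By Lemmas \ref{limit} and \ref{duality}, the law $\QQ$ of $X$ is a market with $\Gamma(\QQ)\le\underline v-r/\alpha$. Let $\xi$ attain $\Gamma(\QQ)$.

\smallskip
\emph{Step 3: the upper bound.}
Let $A:=\{|\zeta(X)|\le K\}$, and let $\pi$ be its probability, which tends to $1$ as $K\to\infty$. Let $\varepsilon$ be uniform on $[-T^{-2},T^{-2}]$ and independent of $(X,Y)$. Let $\QQ^T$ be the law of $(X_t+\varepsilon t)_{t\in\RR}$ conditioned on $A$.

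Given $A$, the variable $\eta$ is square integrable. The conditional law of $Y$ has entropy on $[0,T]$ at most $(\Ent_T(Y|\PP)+\log2)/\pi$, because the mutual information between $Y$ and $1_A$ is at most $\log2$. Since $2-2H<1$, Lemma \ref{slope} gives, for every $b\in(0,1)$,
$$\Ent_T(\QQ^T|\PP)\le\frac{r}{\pi b^2}\,T+o(T).$$
The event $A$ is determined by $X$ before time $0$, and $\varepsilon$ is independent of $X$. So $M$ remains a martingale on $[0,\infty)$ after conditioning on $A$ and adding $\varepsilon$ to the filtration. As in \eqref{weak}, every $\phi\in\mathcal A_T$ satisfies
$$\EE_{\QQ^T}[V^\phi_T]\le\frac1\pi\int_0^T\EE[G^*(\xi\circ\theta_t-\varepsilon t)]\,dt\le\frac{\Gamma(\QQ)}\pi\,T+o(T).$$
The last step uses Minkowski's inequality, the bound $|\varepsilon t|\le1/T$, and the fact that $G^*$ is a multiple of $|y|^{\beta/(\beta-1)}$. Apply Lemma \ref{tilt}(b), and let $b\uparrow1$ and $K\to\infty$. We obtain $\overline v\le r/\alpha+\Gamma(\QQ)\le\underline v$.
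\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{ou}}]
The upper bound is the limit computed in \cite[Section 1]{D}, applied with market depth $\alpha\delta$. For the lower bound, let $\PP$ be the law of the increments of the stationary Ornstein--Uhlenbeck process $Z$. It is regular by Theorem \ref{models}(i).

We estimate the minimum in \eqref{value}. Let $\QQ$ have finite $h(\QQ|\PP)$ and $\Gamma(\QQ)=\frac\delta2\EE_\QQ[\xi^2]$. Put
$$I_T:=\min_{x\in\RR}\int_0^T(S_t-x)^2dt=\frac1{2T}\int_0^T\!\!\int_0^T(S_t-S_s)^2\,ds\,dt.$$
The covariance operator $\Sigma_T$ of $Z$ on $L^2[0,T]$ has norm at most $1$ and trace $T/2$. Hence $\log\EE_\PP[e^{I_T/4}]=O(T)$, and \eqref{gibbs} gives $\EE_\QQ[I_T]=O(T)$. The martingale $M$ is therefore square integrable. Its increments are stationary, so $\EE_\QQ[(M_t-M_s)^2]=\sigma^2|t-s|$ for some $\sigma\ge0$. If $\sigma>0$, then $\EE_\QQ[I_T]$ would be of order $T^2$. So $M$ is constant in time, and $\frac\delta2\EE_\QQ[I_T]\le T\Gamma(\QQ)$. By \eqref{gibbs},
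$$\frac1\alpha h(\QQ|\PP)+\Gamma(\QQ)\ge\liminf_{T\to\infty}\frac1TC_\alpha\Big(\frac\delta2I_T\Big).$$
Now $2\alpha C_\alpha(\frac\delta2I_T)=\log\det(1+\alpha\delta\Sigma_T')$, where $\Sigma'_T$ is the compression of $\Sigma_T$ to functions with mean zero. By eigenvalue interlacing, this differs from $\log\det(1+\alpha\delta\Sigma_T)$ by a bounded amount. Szeg\H o's theorem \cite{GS} gives
$$\frac1T\log\det(1+\alpha\delta\Sigma_T)\to\frac1{2\pi}\int_\RR\log\Big(1+\frac{\alpha\delta}{1+\lambda^2}\Big)d\lambda=\sqrt{1+\alpha\delta}-1.$$
By Theorem \ref{main}, $\hat\phi$ earns at least the claimed rate under $\PP$.

Finally, let $\PP^x$ be the law of the increments when the price starts at $x$. Starting at $x-y$ instead adds the constant $y$ to the drift of the increments. So on $\FF_{[0,T]}$, with $\nu$ the Gaussian law of $x-Z_0$,
$$\frac{d\PP}{d\PP^x}=\int e^{yB_T-y^2T/2}\,\nu(dy)\ge\frac{c}{\sqrt T},\qquad T\ge1.$$
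For the inequality, keep only those $y$ with $|y|\le T^{-1/2}$ and $yB_T\ge0$. Hence passing from $\PP$ to $\PP^x$ lowers any certainty equivalent by at most $O(\log T)$.
\end{proof}

\section{Auxiliary Results}\label{sec:4}

In this section $\PP$ is the law of a two-sided fractional Brownian motion with $H\ne1/2$, and $q:=2H+1\in(1,3)$. By the spectral representation, its Cameron--Martin space $\mathbb H$ consists of the real functions
$$g(t)=\frac1{2\pi}\int_\RR(e^{i\lambda t}-1)\hat g(\lambda)\,d\lambda\quad\text{with}\quad\|g\|^2:=C_H\int_\RR|\lambda|^q|\hat g(\lambda)|^2d\lambda<\infty,$$
where $C_H>0$ is a constant. We use the same norm for smooth, compactly supported complex functions, with $\hat g$ the Fourier transform. Such a function belongs to $\mathbb H$ if it is real and vanishes at $0$. General facts on Gaussian measures can be found in \cite{Bo}.

\begin{lem}\label{moments}
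Condition \eqref{negl} holds for every $H$. If $H<1/2$, then (A) holds with $p=2$.
\end{lem}

\begin{proof}
We claim that for $g\in\mathbb H$,
\begin{equation}\label{osc}
\sum_{j=0}^{n-1}\max_{s,t\in[j,j+1]}|g(t)-g(s)|^2\le Cn^{(2H-1)^+}\|g\|^2.
\end{equation}
Split $g$ according to the frequencies $|\lambda|>1$, $1/n<|\lambda|\le1$ and $|\lambda|\le1/n$. Up to a constant, the first part lies in the Sobolev space of order $q/2>1/2$, and the Sobolev embedding on unit intervals bounds its contribution by $C\|g\|^2$. For the other two parts the sum is at most $\int_0^n|g'|^2dt$. For the second part, Plancherel's theorem bounds this integral by $Cn^{(q-2)^+}\|g\|^2$. For the third, the Cauchy--Schwarz inequality gives $|g'|^2\le Cn^{q-3}\|g\|^2$ pointwise. This proves \eqref{osc}.

Thus $F_n:=(\sum_{j=0}^{n-1}O_j^2)^{1/2}$ is Lipschitz along $\mathbb H$, with squared constant $Cn^{(2H-1)^+}$. Its mean is $O(\sqrt n)$. Gaussian concentration gives
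$$\log\EE_\PP[e^{sF_n}]\le C\big(|s|\sqrt n+s^2n^{(2H-1)^+}\big),\qquad s\in\RR.$$
Taking $s$ of order $\log^3n$ proves \eqref{negl}. For $H<1/2$, integrating the bound on $\EE_\PP[e^{sF_n}]$ against a centered Gaussian law in $s$ with small variance proves (A).
\end{proof}

The next proof uses F\"ollmer's representation of entropy, in the way in which Lehec \cite{L} derives the Brascamp--Lieb inequality. Let $(B_s)_{s\in[0,1]}$ be an $\Omega$-valued Brownian motion with $B_1\sim\PP$. For every adapted $\mathbb H$-valued process $U$,
\begin{equation}\label{follmer}
\Ent\Big(B_1+\int_0^1U_s\,ds\,\Big|\,\PP\Big)\le\frac12\EE\int_0^1\|U_s\|^2ds.
\end{equation}
Conversely, every law with finite entropy is the law of such a sum, on a suitable filtered space and with equality in \eqref{follmer}. See \cite[Proposition 1 and Theorem 2]{L}. The proofs there use only Girsanov's theorem and martingale representation, and they apply to countably many coordinates; see also \cite{FW}.

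\begin{lem}\label{window}
Let $T_n\to\infty$ and $\Ent(\QQ_n|\PP)/T_n\to r<\infty$. Along a subsequence there are random paths $X^n\sim\bar\QQ_n$ and $Y^n$ such that
$$\sup_n\Ent_{[-L,L]}(Y^n|\PP)<\infty\ \text{ for all }L,\qquad\limsup_{L\to\infty}\ \limsup_{n\to\infty}\frac{\Ent_L(Y^n|\PP)}L\le r.$$
If $H<1/2$, then $Y^n=X^n$. If $H>1/2$, then $X^n_t-Y^n_t$ is linear in $t$, and $\zeta(Y^n)=Y^n_0-Y^n_{-1}$ is standard normal.
\end{lem}

\begin{proof}
Let $\Pi$ be the identity if $H<1/2$, and $(\Pi\omega)_t:=\omega_t-t\zeta(\omega)$ if $H>1/2$. Represent $\QQ_n$ by a drift $U=U^n$ with equality in \eqref{follmer}. Let $\tau$ be independent and uniform on $[0,T_n]$, and set
$$X^n:=\theta_\tau B_1+\int_0^1\theta_\tau U_s\,ds,\qquad Y^n:=\theta_\tau B_1+\int_0^1\Pi\theta_\tau U_s\,ds.$$
Then $X^n\sim\bar\QQ_n$. The last two assertions hold, because $\zeta\circ\Pi=0$ for $H>1/2$. The measures
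$$\sigma_n(d\lambda):=\frac{C_H}{2T_n}|\lambda|^q\,\EE\int_0^1|\hat U_s(\lambda)|^2ds\ d\lambda$$
have total mass $\Ent(\QQ_n|\PP)/T_n$. Pass to a subsequence along which they converge weakly on $[-\infty,\infty]$, to a measure $\sigma$ of mass $r$.

Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$. For $L\ge1$ put $\mathcal K_Lg:=\chi(\cdot/L)\,\Pi g$, and let $e_\lambda(t):=e^{i\lambda t}-1$. We claim that
\begin{equation}\label{mult}
\frac1{2\pi}\|\mathcal K_Le_\lambda\|^2\le L\,C_H|\lambda|^qF(L\lambda),
\end{equation}
where $F$ does not depend on $L$, is continuous on $[-\infty,\infty]$, and satisfies $F(0)=0$ and $F(\pm\infty)=\int\chi^2$.

Put $x:=L\lambda$. Then $\mathcal K_Le_\lambda=k(\cdot/L)$ with
$$k(y)=\chi(y)(e^{ixy}-1-zy),$$
where $z=0$ if $H<1/2$, and $z=L(1-e^{-ix/L})$ if $H>1/2$. Since $\|k(\cdot/L)\|^2=L^{1-q}\|k\|^2$, we have to bound the ratio $\|k\|^2/(2\pi C_H|x|^q)$.

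For $|x|\le1$ we estimate $\|k\|$ by the $C^2$ norm of $k$. This gives $\|k\|\le C|x|$ if $H<1/2$. If $H>1/2$ it gives $\|k\|\le Cx^2$, because $|z-ix|\le x^2/2$. In both cases the ratio tends to $0$ as $x\to0$, uniformly in $L$. As $|x|\to\infty$,
$$\|\chi(y)e^{ixy}\|^2=C_H\int|x+\nu|^q|\hat\chi(\nu)|^2d\nu\sim2\pi C_H|x|^q\int\chi^2.$$
The remaining part of $k$ has norm at most $C(1+|z|)$. This is $o(|x|^{q/2})$ uniformly in $L$, since either $z=0$, or $|z|\le|x|$ and $q>2$. The same estimates bound the ratio uniformly in $x$ and $L$. This proves \eqref{mult}.

If $\hat g$ is smooth and compactly supported, then
$\mathcal K_L\theta_tg=\frac1{2\pi}\int e^{i\lambda t}\hat g(\lambda)\mathcal K_Le_\lambda\,d\lambda$.
Plancherel's theorem for Hilbert space valued functions and \eqref{mult} give
$$\int_\RR\|\mathcal K_L\theta_tg\|^2dt\le L\,C_H\int_\RR F(L\lambda)|\lambda|^q|\hat g(\lambda)|^2d\lambda.$$
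By density this holds for all $g\in\mathbb H$. On $[0,L]$ the path $Y^n$ coincides with $\theta_\tau B_1+\int_0^1\mathcal K_L\theta_\tau U_s\,ds$. Given $\tau$, the process $(\theta_\tau B_s)_s$ is again a Brownian motion of the same kind. So \eqref{follmer} and the convexity of entropy yield
$$\Ent_L(Y^n|\PP)\le\frac1{2T_n}\EE\int_0^1\!\!\int_0^{T_n}\|\mathcal K_L\theta_tU_s\|^2dt\,ds\le L\int F(L\lambda)\,\sigma_n(d\lambda).$$
The same argument with $\chi=1$ on $[-1,1]$ bounds $\Ent_{[-L,L]}(Y^n|\PP)$ uniformly in $n$. Finally, by bounded convergence,
$$\lim_{L\to\infty}\lim_{n\to\infty}\int F(L\lambda)\,\sigma_n(d\lambda)=\sigma(\{\lambda\ne0\})\int\chi^2\le r\int\chi^2,$$
and $\int\chi^2$ can be taken arbitrarily close to $1$.
\end{proof}

\begin{lem}\label{slope}
Let $H>1/2$, $b\in(0,1)$ and $T\ge2$. Let $Y$ be a random path and let $\eta$ be a square integrable random variable, which may depend on $Y$. Let $\varepsilon$ be uniform on $[-T^{-2},T^{-2}]$ and independent of $(Y,\eta)$. Then $Y'_t:=Y_t+(\eta+\varepsilon)t$ satisfies
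$$\Ent_T(Y'|\PP)\le b^{-2}\Ent_T(Y|\PP)+C_{b,H}\big(1+\EE[\eta^2]\big)T^{2-2H}.$$
\end{lem}

\begin{proof}
We work on $[0,T]$ and assume that $\Ent_T(Y|\PP)<\infty$. The function $e(t):=t$ belongs to the Cameron--Martin space of this interval. By self-similarity its norm is $\nu_T=\nu_1T^{1-H}$. Let $\Lambda$ be the measurable linear functional associated with $e/\nu_T$, so that $\Lambda(\omega+se)=\Lambda(\omega)+s\nu_T$. Under $\PP$ it is standard normal and independent of $\omega^\perp:=\omega-\Lambda(\omega)e/\nu_T$.

We have $(Y')^\perp=Y^\perp$. By the chain rule,
$$\Ent_T(Y|\PP)=\Ent^\perp+\Ent_1,\qquad\Ent_T(Y'|\PP)=\Ent^\perp+\Ent_2.$$
Here $\Ent^\perp\ge0$ is the entropy of $Y^\perp$. The terms $\Ent_1$ and $\Ent_2$ are the expected entropies of $\Lambda(Y)$ and $\Lambda(Y')$ given $Y^\perp$, relative to the standard normal law. By \eqref{gibbs},
$$\Ent_1\ge\frac b2\EE[\Lambda(Y)^2]+\frac12\log(1-b).$$
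Given $Y^\perp$, the variable $\Lambda(Y')=\Lambda(Y)+\nu_T(\eta+\varepsilon)$ has a density bounded by $T^2/(2\nu_T)$. Hence $\Ent_2\le\frac12\EE[\Lambda(Y')^2]+C\log T$. It remains to combine these two bounds with
$$\Lambda(Y')^2\le\frac{\Lambda(Y)^2}b+\frac{\nu_T^2(\eta+\varepsilon)^2}{1-b}.\qedhere$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{A}
P. Algoet,
{\em Universal Schemes for Prediction, Gambling and Portfolio Selection,}
Annals of Probability, {\bf 20,} 901--941, (1992).

\bibitem{AC}
R. Almgren and N. Chriss,
{\em Optimal Execution of Portfolio Transactions,}
Journal of Risk, {\bf 3,} 5--39, (2001).

\bibitem{BGL}
D. Bakry, I. Gentil and M. Ledoux,
{\em Analysis and Geometry of Markov Diffusion Operators,}
Springer, (2014).

\bibitem{BDR}
P. Bank, Y. Dolinsky and M. R\'asonyi,
{\em What If We Knew What the Future Brings? Optimal Investment for a Frontrunner with Price Impact,}
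Applied Mathematics and Optimization, {\bf 86,} Article 25, (2022).

\bibitem{BK}
A. Blum and A. Kalai,
{\em Universal Portfolios With and Without Transaction Costs,}
Machine Learning, {\bf 35,} 193--205, (1999).

\bibitem{Bo}
V. I. Bogachev,
{\em Gaussian Measures,}
American Mathematical Society, (1998).

\bibitem{CK}
T. Chiyonobu and S. Kusuoka,
{\em The Large Deviation Principle for Hypermixing Processes,}
Probability Theory and Related Fields, {\bf 78,} 627--649, (1988).

\bibitem{C}
T. M. Cover,
{\em Universal Portfolios,}
Mathematical Finance, {\bf 1,} 1--29, (1991).

\bibitem{Cy}
G. Cybenko,
{\em Approximation by Superpositions of a Sigmoidal Function,}
Mathematics of Control, Signals and Systems, {\bf 2,} 303--314, (1989).

\bibitem{D}
Y. Dolinsky,
{\em Exponential Hedging for the Ornstein-Uhlenbeck Process in the Presence of Linear Price Impact,}
arXiv:2509.25472, (2025).

\bibitem{D2}
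Y. Dolinsky,
{\em High-Frequency Exponential-Utility Maximization under Fractional Brownian Motion,}
arXiv:2608.05357, (2026).

\bibitem{DV}
M. D. Donsker and S. R. S. Varadhan,
{\em Asymptotic Evaluation of Certain Markov Process Expectations for Large Time IV,}
Communications on Pure and Applied Mathematics, {\bf 36,} 183--212, (1983).

\bibitem{DHS}
J. Duchi, E. Hazan and Y. Singer,
{\em Adaptive Subgradient Methods for Online Learning and Stochastic Optimization,}
Journal of Machine Learning Research, {\bf 12,} 2121--2159, (2011).

\bibitem{FW}
H. F\"ollmer and A. Wakolbinger,
{\em Time Reversal of Infinite-Dimensional Diffusions,}
Stochastic Processes and their Applications, {\bf 22,} 59--77, (1986).

\bibitem{R}
{\em From Statistical Risk to Trading Regret under Transaction Costs,}
arXiv:2612.17402, (2026).

\bibitem{G}
M. I. Gordin,
{\em The Central Limit Theorem for Stationary Processes,}
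Soviet Mathematics Doklady, {\bf 10,} 1174--1176, (1969).

\bibitem{GS}
U. Grenander and G. Szeg\H o,
{\em Toeplitz Forms and Their Applications,}
University of California Press, (1958).

\bibitem{GNR}
P. Guasoni, L. Nagy and M. R\'asonyi,
{\em Young, Timid, and Risk Takers,}
Mathematical Finance, {\bf 31,} 1332--1356, (2021).

\bibitem{GNiR}
P. Guasoni, Z. Nika and M. R\'asonyi,
{\em Trading Fractional Brownian Motion,}
SIAM Journal on Financial Mathematics, {\bf 10,} 769--789, (2019).

\bibitem{GR}
P. Guasoni and M. R\'asonyi,
{\em Hedging, Arbitrage and Optimality with Superlinear Frictions,}
Annals of Applied Probability, {\bf 25,} 2066--2095, (2015).

\bibitem{HR}
B. Hoffmann and M. R\'asonyi,
{\em Exponential Investors with Weakly Mean-Reverting Prices,}
arXiv:2610.08631, (2026).

\bibitem{L}
J. Lehec,
{\em Representation Formula for the Entropy and Functional Inequalities,}
Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, {\bf 49,} 885--899, (2013).

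\bibitem{M}
N. Merhav,
{\em On Optimum Strategies for Minimizing the Exponential Moments of a Given Cost Function,}
arXiv:1103.2882, (2011).

\bibitem{NR}
L. Nagy and M. R\'asonyi,
{\em Optimal Long-Term Investment in Illiquid Markets when Prices Have Negative Memory,}
Electronic Communications in Probability, {\bf 26,} 1--12, (2021).

\bibitem{Z}
M. Zinkevich,
{\em Online Convex Programming and Generalized Infinitesimal Gradient Ascent,}
Proceedings of the 20th International Conference on Machine Learning, 928--936, (2003).

\end{thebibliography}
\end{document}
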